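# Scaling Limits of Noiseless Weight-Tied Networks with Odd Activations: Gaussian Behavior and Gradient Growth up to Stretched-Exponential Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaling limits of tensor programs are proved by conditioning an $n\times n$ Gaussian matrix on its earlier uses. After $n$ independent uses, nothing random is left. We pass this barrier for the weight-tied network $h_{t+1}=W\phi(h_t)$, run from a Gaussian state with no noise, bias or external input. We assume that $\phi$ is odd, bounded and smooth with bounded derivatives, and that the initial variance is a stable positive fixed point of the variance map. This covers $\phi=g\tanh$ at every gain $g>1$.

For some $\alpha>0$, with probability at least $1-\exp(-n^\alpha)$, two statements hold at all depths up to $\exp(n^\alpha)$: (1) a fixed number of consecutive layers has the same Gaussian statistics as with untied weights; (2) a random tangent vector grows at the mean-field rate at every step. The Gaussian output law on independent random inputs, and the gradient exponent predicted by gradient independence, follow at these depths. The proof uses the chaos of the network itself in place of fresh randomness.

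## 1 Introduction

Yang (2019) computed the infinite-width limit of any fixed tensor program and deduced that a simple RNN has the same limit as an MLP with untied weights. He also pointed out a tension in this conclusion. Repeated use of one matrix ought eventually to reveal that matrix, as power iteration does in the linear case. His theorem avoids the conflict because it fixes the program while the width grows.

This leaves the question of how long the limit remains valid. The question is most pressing in the chaotic phase, where errors grow exponentially and no contraction argument is available. The conditioning method also has a hard limit: $n$ linearly independent products $Wx$ determine $W$.

We show that the limit survives far beyond this point, for bias-free tied networks with the odd activations of Assumption 3.

- We prove that the infinite-width description of states and tangent vectors holds simultaneously at all depths up to $\exp(n^\alpha)$ (Theorem 4). The only randomness is in the weights and the initial vectors.
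- We prove a property of Gaussian matrices that can be reused any number of times. Among many orbits that start near a low-dimensional subspace and then decorrelate, most follow the infinite-width rules, even if the subspace depends on the matrix (Proposition 10).

## 2 Related Works and Our Corollaries

Both corollaries concern the network of Section 3 under Assumption 3. The output at depth $t$ is $f_t(h_0)=n^{-1/2}w^\top\phi(h_t)$, with an independent readout $w\sim\mathcal N(0,I_n)$. The exponent $\alpha$ is that of Theorem 4.

### 2.1 Gaussian Behavior of Weight-Tied Networks

For a fixed time horizon, Gaussian limits of asymmetric random networks were proved by Ben Arous and Guionnet (1995) and Moynot and Samuelides (2002); see also Touboul (2026). Yang (2019) treats general architectures, and Agazzi et al. (2026) give rates for fixed programs.

For related iterations with Gaussian matrices, Rush and Venkataramanan (2018) allow $o(\log n/\log\log n)$ steps and Reeves (2025) allows $o(\log n)$. Li and Wei (2022) reach polynomially many steps, fewer than $n$, for particular message passing algorithms. For *linear* tied networks, Seleznova (2026) shows that infinite-width signal propagation breaks down at depth of order $\sqrt n$. Bounded odd nonlinearities behave very differently.

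**Corollary 1 (Gaussian outputs).** Take a fixed number of independent $\mathcal N(0,qI_n)$ inputs and any depths $t_n\le\exp(n^\alpha)$. The outputs $f_{t_n}$ on these inputs converge jointly in law to independent $\mathcal N(0,q)$ variables, as they do with untied weights.

### 2.2 Signal Propagation and Chaos

Sompolinsky et al. (1988) predicted chaos in large random networks. In discrete time, Molgedey et al. (1992) derived the Lyapunov exponent $\frac12\log\chi$, where $\chi=\mathbb E\phi'(\sqrt qZ)^2$. The same number governs signal propagation (Poole et al., 2016). It also governs backpropagation under the gradient independence assumption (Schoenholz et al., 2017), which Yang (2019) justified at fixed depth.

Clark (2026) computes Lyapunov spectra by the cavity method. Wang and Dai (2026) treat the autonomous network by a mean-field replacement and note that their sensitivity bounds do not control long times. We know of no earlier proof of the mean-field exponent for this noiseless network over more than $n$ steps.

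**Corollary 2 (Gradient growth).** Let $J_t=\partial h_t/\partial h_0$. If $t_n/\log n\to\infty$ and $t_n\le\exp(n^\alpha)$, then both
$$t_n^{-1}\log\|J_{t_n}\|\qquad\text{and}\qquad t_n^{-1}\log|\nabla f_{t_n}(h_0)|$$
converge in probability to $\frac12\log\chi>0$.

### 2.3 Other Works

Our proof borrows from two subjects. Gaussian conditioning comes from Bolthausen (2014) and Bayati and Montanari (2011). Following a curve while deleting its bad pieces is the scheme of Jakobson (1981) and Benedicks and Carleson (1991), which we apply to initial states instead of parameters. Controlling a curve through one high derivative is an idea of Yomdin (1987).

## 3 The Looped Program

### 3.1 Setup

Let $W\in\mathbb R^{n\times n}$ have iid $\mathcal N(0,1/n)$ entries. The gain is absorbed into $\phi$. Sample $h_0,v_0\sim\mathcal N(0,qI_n)$ independently of each other and of $W$, and repeat the four lines
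$$x_t:=\phi(h_t),\qquad y_t:=\phi'(h_t)\odot v_t,\qquad h_{t+1}:=Wx_t,\qquad v_{t+1}:=Wy_t. \tag{1}$$
Thus $v_t=J_tv_0$.

**Assumption 3.** The function $\phi$ is odd and smooth, and it and each of its derivatives are bounded. For a standard Gaussian $Z$, the map $F(r)=\mathbb E\phi(\sqrt rZ)^2$ satisfies $F(q)=q>0$ and $|F'(q)|<1$.

Let $\Gamma(c)=q^{-1}\mathbb E\phi(\sqrt qZ)\phi(\sqrt qZ')$, where $Z,Z'$ are standard with correlation $c$. The Hermite expansion gives $\Gamma(c)=\sum_{j\text{ odd}}b_jc^j$ with $b_j\ge0$ and $\sum b_j=1$. Put $a=\mathbb E\phi'(\sqrt qZ)$. Since $\phi$ is not linear,
$$a^2=b_1<1,\qquad \chi=\sum_j jb_j>1,\qquad |\Gamma(c)|\le\big(b_1+(1-b_1)c^2\big)|c|. \tag{2}$$

**Example.** For $\phi=g\tanh$ with $g>1$, the ratio $F(r)/r$ decreases from $g^2$ to $0$, so there is one positive fixed point. Moreover $F'(q)=q^{-1}\mathbb E[u\phi(u)\phi'(u)]$ for $u\sim\mathcal N(0,q)$. This lies in $(0,1)$, because $0<u\phi'(u)<\phi(u)$ for $u>0$.

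**Notation.** On $\mathbb R^n$, $|x|$ is the Euclidean norm, $\langle x,y\rangle=x^\top y/n$, and $\|x\|=|x|/\sqrt n$. For linear maps, $\|\cdot\|$ is the operator norm.

## 4 Programs Longer than the Width

**Theorem 4.** For each integer $p\ge1$ there is $\alpha>0$ with the following property. Suppose Assumption 3 holds, let $n$ be large depending on $\phi,q,p$, and put $T=\exp(n^\alpha)$. With probability at least $1-1/T$, the following hold simultaneously for all $0\le t\le T$.

(a) For every 1-Lipschitz $\psi:\mathbb R^p\to[-1,1]$,
$$\Big|\frac1n\sum_{i=1}^n\psi(h_{t,i},\dots,h_{t+p-1,i})-\mathbb E_{Z\sim\mathcal N(0,qI_p)}\psi(Z)\Big|\le n^{-\alpha}.$$

(b) Both $\|v_{t+1}\|^2/\|v_t\|^2$ and $\|y_t\|^2/\|v_t\|^2$ are within $n^{-\alpha}$ of $\chi$.

In addition:

(c) If $\tilde x_t$ is computed with the same $W$ from an independent copy of $h_0$, then $\mathbb E\langle x_t,\tilde x_t\rangle^2\le n^{-\alpha}$ for all $t\le T$.

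**Discussion.** The initial state must be typical, since $h=0$ is a fixed point. The proof gives $\alpha=10^{-4}/(p+3)$, which we have not tried to optimize.

## 5 Proof Techniques

Place $h_0$ on a curve of initial states. While the infinite-width rules hold, the network stretches this curve by $\sqrt\chi$ per step. We cut it into pieces of length about $\chi^{m/2}$, where $m$ is a small power of $n$. We delete a piece when any pair of its points breaks the rules.

Suppose that many pieces with a recent common ancestor fail at once, and choose a witness from each. At the time of the ancestor, the witnesses were decorrelated. Somewhat earlier, they lay on an exponentially short smooth arc, and so were very close to a subspace of bounded dimension. All of them together can therefore be specified with $O(mn)$ bits, however late the failure occurs.

We take a union bound over these descriptions and apply Gaussian isoperimetry. On the vectors that the witnesses use, $W$ equals an ideal Gaussian map plus an error of squared Hilbert–Schmidt norm $O(m)$. Such an error can disturb only a few of many nearly orthogonal vectors. The main estimate shows that it cannot build up a common component among them either.

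Some witness therefore obeys the rules, which is a contradiction. Hence only a fraction $e^{-cm}$ of the curve is deleted per step.

## 6 Discussion

For these networks, the infinite-width limit remains accurate long after conditioning has exhausted the weights. The theorem is still a finite-time statement. It does not exclude capture by a periodic attractor after time $T$. We expect the true scale, at fixed accuracy, to be $e^{cn}$.

Biases and non-odd activations give all orbits a common component, which our proof does not treat. Non-Gaussian weights, skip connections and transposes inside the loop are also outside its scope.

## A Additional Notations

Constants, including those in $O(\cdot)$, depend only on $\phi,q,p$ and never on time. Throughout, $n$ is large. Set
$$\lambda=\sqrt\chi,\qquad \gamma=\frac1{10(p+3)},\qquad \alpha=\frac\gamma{1000}.$$
Let $m$ be the largest multiple of 8 not exceeding $n^{\gamma/500}$, and put
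$$\theta=m^{-30},\qquad R=m^{400}.$$

An *orbit* is any solution $(h_t,v_t)$ of (1). Write $\hat v_t=v_t/\|v_t\|$ and $\hat y_t=y_t/\|v_t\|$.

For a linear map $W'$, a list of vectors $u_1,\dots,u_d$ and a function $\psi$, the *discrepancy* is
$$\Big|\frac1n\sum_i\psi\big((W'u_1)_i,\dots,(W'u_d)_i\big)-\mathbb E\psi(Z)\Big|,\qquad Z\sim\mathcal N\big(0,(\langle u_j,u_l\rangle)_{jl}\big).$$
A *test function* is a monomial of degree at most 2 times a 1-Lipschitz function bounded by 1.

**Definition 5.** An ordered pair of orbits is *typical at time $t$* if both tangent vectors are nonzero and $W$ has discrepancy at most $\theta$, for every test function, on the following list:

- $x_t,\dots,x_{t-p+1}$ and $\hat y_t$ from the first orbit, omitting negative times;
- $x_t$ and $\hat y_t$ from the second orbit.

For an $n\times R$ matrix $X$ with columns $x^j$, put
$$|X|_2^2=R^{-1}\sum_j\|x^j\|^2,\qquad |X|_4^4=R^{-2}\sum_{j,l}\langle x^j,x^l\rangle^2.$$
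These are the Schatten norms of $X/\sqrt{nR}$. Consequently
$$|X|_4\le|X|_2,\qquad |MXD|_i\le\|M\|\,|X|_i\,\|D\|\ \ (i=2,4),\qquad |MX|_2\le\|M\|_{S_4}|X|_4,$$
where $\|M\|_{S_4}$ is the unnormalized Schatten 4-norm.

## B Consequences

*Proof of Corollary 1.* Given the hidden states, the outputs are centered Gaussian, and their covariance is the Gram matrix of the vectors $x_{t_n}$. By Theorem 4(a) and (c), this matrix tends to $qI$ in probability. ∎

*Proof of Corollary 2.* For a fixed nonzero matrix $M$ and a standard Gaussian vector $\xi$, we have $n^{-1}\le|M\xi|/\|M\|\le n$ with probability tending to one, uniformly in $M$. Put $M_t=\operatorname{diag}(\phi'(h_t))J_t$. Apply this fact conditionally on $(W,h_0)$ to
$$v_t=J_tv_0,\qquad y_t=M_tv_0,\qquad \sqrt n\,\nabla f_t=M_t^\top w.$$
By Theorem 4(b), both logarithms in the corollary equal $\frac t2\log\chi+O(tn^{-\alpha}+\log n)$. ∎

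## C Lemmas

### C.1 Conditioning with a Hilbert–Schmidt Error

Call a linear map $W':\mathcal V\to\mathbb R^n$ *regular* if its discrepancy is at most $n^{-\gamma}$ for all lists of $p+3$ vectors in the unit ball of $\mathcal V$ and all $\psi$ satisfying
$$|\psi(0)|\le1,\qquad|\psi(u)-\psi(u')|\le(1+|u|+|u'|)^3|u-u'|.$$
By scaling, bounded vectors and bounded multiples of such $\psi$ have discrepancy $O(n^{-\gamma})$. In particular,
$$\frac1n\sum_i(W'u)_i^4\le C\|u\|^4\qquad(u\in\mathcal V). \tag{3}$$

**Lemma 6.** Suppose a fixed procedure makes at most $n^\gamma$ adaptive queries $u\mapsto Wu$. There is a random subspace $\mathcal V$ containing all the queries such that:

(a) with probability at least $1-\exp(-n^\gamma)$, $W$ is regular on $\mathcal V$;

(b) for each $B>0$, with probability at least $1-e^{-Bn}$, we have $W=W'+E$ on $\mathcal V$, where $W'$ is regular and $\|E\|_{HS}^2\le2B$.

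In (a), the procedure may also be given standard Gaussian vectors independent of $W$. These count as the answers to additional orthonormal queries.

*Proof.* Orthonormalize the queries as they arrive, inserting a new direction whenever a query is linearly dependent on earlier ones. By rotation invariance, the images of these directions are iid standard Gaussian vectors. They are also independent of any vectors given at the start. Collect them in an $n\times M$ matrix $G$, with $M\le n^\gamma$.

All rows of $G$ have norm at most $n^\gamma$, except with probability $ne^{-n^{2\gamma}/4}$. On the corresponding ball, each $\psi$ is bounded by $Cn^{4\gamma}$ and is $Cn^{3\gamma}$-Lipschitz. The functions $\psi$ and the lists together have a net, of accuracy $n^{-2\gamma}$ in function values, with log-cardinality $O(n^{6\gamma(p+3)})=O(n^{0.6})$.

For one truncated average, Hoeffding's inequality bounds the probability of a deviation $n^{-2\gamma}$ by $2\exp(-cn^{1-12\gamma})$. Here $1-12\gamma\ge0.7$, and the bias from truncation is negligible. A union bound proves (a).

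Gaussian isoperimetry (Borell, 1975) says that a standard Gaussian vector is at distance more than $r$ from a set of probability at least $1/2$ with probability at most $e^{-r^2/2}$. Apply it to $G$ and the set of regular matrices, with $r^2=2Bn$. This proves (b). ∎

### C.2 Powers of the Weight Matrix

Fix $\bar a\in(|a|,1)$.

**Lemma 7.** There are $C$ and $\beta\in(0,1)$ such that, for each fixed $\kappa>0$, with probability at least $1-e^{-c_\kappa n}$,
$$\|W\|\le3,\qquad\|(\bar aW)^j\|\le C\beta^j,\qquad\|PW(\bar aW)^jP\|\le\kappa$$
for all $j\ge0$ and all coordinate projections $P$ of rank at most $nm^{-6}$.

*Proof.* The first bound is standard. Bai and Yin (1986) proved that $\limsup_n\|W^j\|\le j+1$ almost surely for each fixed $j$. On $\{\|W\|\le3\}$, the map $W\mapsto W^j$ is Lipschitz. Gaussian concentration therefore gives $\|W^j\|\le j+2$ outside an event of probability $e^{-cn}$. Choose one $j$ with $\bar a^j(j+2)<1$. Submultiplicativity gives the second bound.

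The third bound now needs checking for only finitely many powers. For fixed unit vectors and $j\ge1$, orthogonal invariance gives
$$\mathbb E\langle u,W^ju'\rangle=\langle u,u'\rangle\,\mathbb E\operatorname{tr}(W^j)/n\to0.$$
The same concentration argument gives an exponential tail. Finally, the supports of size at most $nm^{-6}$, together with $1/4$-nets of their unit spheres, contribute only $e^{o(n)}$ pairs $(u,u')$. ∎

**Lemma 8.** Let $P$ be as in Lemma 7, and let $Q=QP$ be an orthogonal projection of rank at most $m^4$. Let $\delta>0$. Suppose that $n\times R$ matrices satisfy, for $s\le r<t$,
$$Z_{r+1}=WZ_rD_r+S_r^1+S_r^2+PS_r^3,\qquad\|D_r\|\le\bar a,$$
$$m|S^1_r|_4+|S^2_r|_2\le Cm^{-1/2}|Z_r|_4+\delta,\qquad|S^3_r|_2\le C|QWZ_r|_2+Cm^{-1/2}|Z_r|_4.$$
If $\kappa$ is a small enough constant, then on the event of Lemma 7,
$$|Z_r|_4\le C'\big(m\beta^{(r-s)/4}|Z_s|_4+\delta\big)\qquad(s\le r\le t).$$

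*Proof.* Let $w_r=m\beta^{(r-s)/4}|Z_s|_4+\delta$, so that $w_{r-j}\le\beta^{-j/4}w_r$. Put
$$e=\max_r|Z_r|_4/w_r,\qquad f=\max_r|QWZ_r|_2/w_r.$$
Unroll the recursion. A term introduced $j$ steps earlier is multiplied on the left by $W^j$ and on the right by a matrix of norm at most $\bar a^j$. Summing the geometric series gives
$$e\le C(1+m^{-1/2}e+f).$$

Now apply $QW$ to the unrolled formula. For the initial term and the terms $S^1$, use $|QM|_2\le m|M|_4$. For the terms $S^3$, use
$$\|QW(\bar aW)^jP\|\le\min(\kappa,C\beta^j)\le C\kappa^{1/2}\beta^{j/2}.$$
This gives $f\le C(1+m^{-1/2}e+\kappa^{1/2}f)$. For small $\kappa$ and large $m$, the two inequalities bound $e$. ∎

### C.3 Bundles of Orbits

**Lemma 9.** There is a constant $A>1$ with the following property. Suppose $\|W\|\le3$, and an orbit satisfies $\lambda^r/2\le\|v_r\|\le2\lambda^r$ for $r\le t$, where $t\le4m$. Moving its initial vectors by at most $2A^{-m}$ moves $x_r$, $\lambda^{-r}v_r$ and $\hat y_r$ by at most $e^{-m}$ for $r\le t$. Such moves change the discrepancies in Definition 5 by $o(\theta)$.

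*Proof.* Let $d_r$ and $d_r'$ be the errors in $h_r$ and $\lambda^{-r}v_r$. Then $d_{r+1}\le Cd_r$ and $d'_{r+1}\le Cd'_r+C\sqrt n\,d_r$. This gives the first claim for large $A$. The discrepancies change by at most $n^Ce^{-m}$. ∎

The next statement holds for all initial vectors at once, including those that depend on $W$.

**Proposition 10.** Fix constants $k$ and $C_0$. With probability at least $1-e^{-cn}$, $W$ has the following property. Suppose two groups of orbits, each indexed by $j=1,\dots,R$, satisfy:

1. All $4R$ initial vectors have norm at most $C_0$ and lie within $A^{-m}$ of one subspace of dimension at most $k$.
2. Every orbit has $\lambda^r/2\le\|v_r\|\le2\lambda^r$ for $r\le3m$.
3. Within each group, $|\langle x^j_s,x^l_s\rangle-q\delta_{jl}|\le C_0\theta$ at time $s=5m/2$.

Then for some $j$, the pair formed by the $j$th orbits is typical at time $3m$.

*Proof.* Work on the event of Lemma 7.

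**Step 1: a union bound.** Round an orthonormal basis of the subspace, and the coordinates of the initial vectors in that basis, to precision $cA^{-m}$. There are at most $(CA^m)^{kn+4kR}\le e^{Cmn}$ outcomes. Running the orbits from one outcome takes $4R(3m+1)\le n^\gamma$ queries.

Apply Lemma 6(b) to every outcome, with $B$ a large multiple of $m$. Outside an event of probability $e^{-n}$, each outcome has a decomposition
$$W=W'+E\ \text{ on }\mathcal V,\qquad W'\text{ regular},\qquad\|E\|_{HS}^2\le Cm.$$
By Lemma 9, the rounded orbits satisfy conditions 2 and 3 with slightly larger constants. It suffices to find a rounded pair whose discrepancies are $o(\theta)$.

**Step 2: splitting the error.** Write $E=E_1+E_2$, where $E_1$ consists of the top $m^4$ singular components. Then $\|E_2\|^2\le Cm^{-3}$, so $\|E_2\|_{S_4}\le Cm^{-1/2}$. For any $X$ with columns in $\mathcal V$,
$$|EX|_2\le Cm^{1/2}|X|_4,\qquad|E_2X|_2\le Cm^{-1/2}|X|_4. \tag{4}$$

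Let $(e_b)$ be an orthonormal basis of the range of $E_1$. Let $P$ project onto the coordinates $i$ with $\sum_be_{b,i}^2>m^{10}$. There are at most $nm^{-6}$ of them. With $P^\perp=I-P$, we have, for every $n\times R$ matrix $M$,
$$\max_i|(P^\perp E_1x)_i|\le m^5\|Ex\|,\qquad|M\odot P^\perp E_1X|_4\le m^9\max_j\|Ex^j\|\,|M|_4. \tag{5}$$
The first bound is Cauchy–Schwarz. For the second, write the product as
$$\sum_b\operatorname{diag}(P^\perp e_b)\,M\operatorname{diag}_j(\langle e_b,Ex^j\rangle).$$

Let $Q$ project onto the range of $PE_1$. Then
$$PE_1X=QWX-QW'X-QE_2X.$$
By (3), $\|PW'\|\le Cm^{-3/2}$ on $\mathcal V$, so $|QW'X|_2\le m|PW'X|_4\le Cm^{-1/2}|X|_4$. Hence
$$|PE_1X|_2\le|QWX|_2+Cm^{-1/2}|X|_4. \tag{6}$$

**Step 3: the states spread out.** Treat one group, and start with $X_s=(x_s^j)_j$. At time $r$, *drop* every column with $\|Ex_r^j\|>m^{-11}$, replacing it by zero. Call the result $X_r^\circ$, and set $X_{r+1}=\phi(WX_r^\circ)$. Dropped columns stay zero, and the others follow their orbits.

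For retained columns, regularity shows that squared norms evolve by $F$ and normalized overlaps by $\Gamma$, with errors $O(m^{-11})$. Since $|F'(q)|<1$ and $\Gamma'(0)<1$, condition 3 gives
$$\langle x_r^j,x_r^l\rangle=q\delta_{jl}+O(m^{-11}). \tag{7}$$

Fix $r$ and put $\varepsilon=|X_r|_4$. Write
$$H=WX_r^\circ=\eta+U_1+U_2,\qquad\eta=W'X_r^\circ,\qquad U_i=E_iX_r^\circ.$$
For a retained column, set
$$a_j=\mathbb E\phi'(\|x_r^j\|Z),\qquad\rho_j(u)=\phi(u)-a_ju.$$
For a dropped column, set $a_j=0$ and $\rho_j=0$. Let $\rho$ act as $\rho_j$ on column $j$, and let $D_r=\operatorname{diag}(a_j)$. Then $\|D_r\|\le\bar a$ by (7), and
$$X_{r+1}=WX_rD_r+\rho(H).$$

The Hermite expansion of $\rho_j$ starts at degree 3, and $\rho'_j$ has Gaussian mean zero. By regularity, the inner product of columns $j,l$ is therefore

- $O(|\langle x_r^j,x_r^l\rangle|^3+n^{-\gamma})$ for $\rho(\eta)$;
- $O(|\langle x_r^j,x_r^l\rangle|+n^{-\gamma})$ for $\rho'(\eta)$.

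Using (7) off the diagonal, we obtain
$$|\rho(\eta)|_4\le C(m^{-11}\varepsilon+R^{-1/4}),\qquad|\rho'(\eta)|_4\le C(\varepsilon+R^{-1/4}). \tag{8}$$

Decompose $\rho(H)=S^1+S^2+PS^3$, where
$$S^1=\rho(\eta)+\rho'(\eta)\odot P^\perp U_1,\qquad S^3=PS^3=\rho(\eta+U_1)-\rho(\eta+P^\perp U_1).$$
By Taylor's formula, the remainder $S^2$ is bounded entrywise by $C(|P^\perp U_1|^2+|U_2|)$. Equations (4), (5) and (8) give
$$m|S^1|_4\le C(m^{-1}\varepsilon+m^{-99}),\qquad|S^2|_2\le Cm^{-1/2}\varepsilon,\qquad|S^3|_2\le C|PU_1|_2.$$
With (6), these are the hypotheses of Lemma 8, for $\delta=Cm^{-99}$. Since $|X_s|_4\le C\sqrt\theta=Cm^{-15}$, we conclude that
$$|X_r|_4\le Cm^{-14}\quad(r\ge s),\qquad|X_r|_4\le Cm^{-99}\quad(r\ge s+m/8). \tag{9}$$
By (4) and Markov's inequality, the fraction dropped at one step is at most $Cm^{1-28+22}=Cm^{-5}$. The total fraction dropped is $o(1)$.

**Step 4: the tangents spread out.** Let $Y_r$ have columns $\lambda^{-r}y_r^j$, with the same columns dropped. These columns are bounded by condition 2. For $r\ge s+m/8$, split
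$$V=\lambda^{-1}WY_r^\circ=\zeta+V_1+V_2$$
according to $W',E_1,E_2$. Then
$$Y_{r+1}=WY_r(\lambda^{-1}D_r)+\rho'(H)\odot V.$$

We claim that
$$|\rho'(\eta)\odot\zeta|_4\le C(\varepsilon+R^{-1/4}). \tag{10}$$
By regularity, the inner product of columns $j,l$ is a Gaussian expectation $\mathbb E[\rho_j'(\eta^j)\rho_l'(\eta^l)\zeta^j\zeta^l]$, up to $O(n^{-\gamma})$. Integrate by parts in $\zeta^j$ and $\zeta^l$. The result is a bounded combination of the expectations of
$$\rho_j'\rho_l',\qquad\rho_j'''\rho_l',\qquad\rho_j'\rho_l''',\qquad\rho_j''\rho_l''.$$
Each product has a factor of mean zero, because $\rho'$ is centered and $\rho''$ is odd. Each expectation is therefore $O(|\langle x_r^j,x_r^l\rangle|)$. This proves (10).

Now decompose $\rho'(H)\odot V$ as the sum of
$$\begin{aligned}
S^1&=\rho'(\eta)\odot(\zeta+P^\perp V_1),\\
S^2&=(\rho'(H)-\rho'(\eta))\odot(\zeta+P^\perp V_1)+\rho'(H)\odot V_2,\\
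S^3&=PS^3=\rho'(H)\odot PV_1.
\end{aligned}$$
By (5) and (8)–(10), $m|S^1|_4\le Cm^{-89}$.

Put $U=U_1+U_2$, so that $|U|_2\le Cm^{-98}$. Entrywise, $|\rho'(H)-\rho'(\eta)|\le C\min(|U|,1)$. Thus (3)–(5) give
$$|S^2|_2\le C|U|_2^{1/2}+Cm^5|U|_2+Cm^{-1/2}|Y_r|_4.$$
The term $S^3$ is controlled by (6). Lemma 8 applies with $\delta=Cm^{-49}$ and yields $|Y_{3m}|_4\le Cm^{-49}$.

**Step 5: a typical pair.** Apply Steps 3 and 4 to both groups. By (4) and Markov's inequality, all but $o(R)$ indices $j$ are retained in both groups and have $\|Eu\|\le m^{-40}$ for every vector $u$ in their list at time $3m$. For such a list, replacing $W'$ by $W$ changes each test average by $O(m^{-40})$, by (3) and Cauchy–Schwarz. Its discrepancies are $o(\theta)$. ∎

### C.4 Typical Pairs Follow the Infinite-Width Recursions

Consider the relations
$$\|x_r\|^2=q+O(\theta),\qquad\langle x_r,\hat y_r\rangle=O(\theta),\qquad\|\hat y_r\|^2=\chi+O(\theta). \tag{11}$$
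For a pair of orbits, let $c_r=\langle x_r,\tilde x_r\rangle/q$, and let $\omega_r$ be the inner product of their unit tangent vectors.

**Lemma 11.** Suppose both orbits satisfy (11) at $r=0$, and the pair is typical at all times before $t$. Then both satisfy (11) for all $r\le t$. Moreover, for $r<t$,
$$\|v_{r+1}\|=(\lambda+O(\theta))\|v_r\|, \tag{12}$$
$$c_{r+1}=\Gamma(c_r)+O(\theta)\qquad\text{if }|c_r|\le1, \tag{13}$$
$$\omega_{r+1}=\omega_r+O\big(\|h_r-\tilde h_r\|+\sqrt\theta\big)\qquad\text{if }r\ge1. \tag{14}$$

*Proof.* Assume (11) at time $r$. Typicality gives $\|W\hat y_r\|^2=\|\hat y_r\|^2+O(\theta)$, which is (12).

Put $u=\|x_r\|^2$ and $b=\langle x_r,\hat y_r\rangle/\|W\hat y_r\|$. Typicality and Gaussian integration by parts give
$$\begin{aligned}
\|x_{r+1}\|^2&=F(u)+O(\theta),\\
\langle x_{r+1},\hat y_{r+1}\rangle&=F'(u)\,b+O(\theta),\\
\|\hat y_{r+1}\|^2&=\chi+O(\theta+|u-q|+b^2).
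\end{aligned}$$
The first two recursions contract, since $|F'(q)|<1<\lambda$. So (11) persists with constants independent of time. Equation (13) follows from typicality and (11).

For (14), typicality at time $r$ shows that $\chi\omega_{r+1}$ is the inner product of the two vectors $\hat y_r$, up to $O(\theta)$. By typicality at time $r-1$, that inner product is
$$\mathbb E[\phi'(Z_1)\phi'(\tilde Z_1)Z_2\tilde Z_2]+O(\theta),$$
where the Gaussian variables model the two states and the two unit tangents. Replacing $\tilde Z_1$ by $Z_1$ costs $O(\|h_r-\tilde h_r\|+\sqrt\theta)$. Since $\mathbb EZ_1Z_2=O(\theta)$, the resulting expectation is $\chi\omega_r+O(\theta)$. ∎

## D Proof of the Main Theorem

### D.1 The Curve and Its Pieces

Let $\xi,\xi'$ be independent standard Gaussian vectors, independent of $W$. For $z\in[0,1]$, set
$$h_0(z)=\sqrt q\,(\xi\cos z+\xi'\sin z),\qquad v_t(z)=\partial_zh_t(z).$$
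For each $z$, the triple $(W,h_0(z),v_0(z))$ has the law specified in Section 3. For an interval $I$, let
$$\ell_t(I)=\int_I\|v_t(z)\|\,dz.$$

Start with $\mathcal I_0=\{[0,1]\}$. To form $\mathcal I_{t+1}$ from $\mathcal I_t$:

- Delete each interval containing points $z,z'$, possibly equal, whose orbits are not a typical pair at time $t$.
- Divide each survivor into the fewest pieces of equal $\ell_{t+1}$-length at most $\lambda^m$.

**The first $4m$ steps.** By Lemma 6(a), applied to $\xi,\xi'$, we may assume that (11) holds at time 0 for every $z$. We may likewise assume that $\|h_0(z)\|^2$ and $\|v_0(z)\|^2$ are $q+O(\theta)$.

Apply Lemma 6(a) also to the first $4m$ steps of each pair of orbits from a grid of mesh $cA^{-m}$. There are $e^{O(m)}$ such pairs, and their discrepancies are $o(\theta)$. By (12) and Lemma 9, applied after normalizing $v_0$, every pair in $[0,1]$ is typical at all times before $4m$.

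These statements fail with probability at most $\exp(Cm-n^\gamma)$. From now on we assume them, together with $\|W\|\le3$.

Lemma 11 applies to every pair in an interval of $\mathcal I_t$. In particular, $\ell_t(I)\ge c$ for all $I\in\mathcal I_t$, and
$$\lambda^m/2\le\ell_t(I)\le\lambda^m\qquad(t\ge2m). \tag{15}$$

### D.2 Geometry of the Pieces

Fix an integer $k\ge3$ such that
$$6\lambda^{-k}\sup|\phi'|\le\tfrac12,\qquad\lambda^{k-1}>A.$$

**Lemma 12.** On every $I\in\mathcal I_t$, the function $|v_t|$ varies by a factor of at most 2, and
$$|\partial_z^jh_t|\le C|v_t|^j\qquad(1\le j\le k). \tag{16}$$
If $t\ge2m$, then $\hat v_{t-2m}$ varies by $o(1)$ on $I$.

*Proof.* We induct on $t$. For a large constant $K$, we prove (16) in the form
$$|\partial_z^kh_t|\le K^{k-1}|v_t|^k,\qquad|\partial_z^jh_t|\le C_kK^{j-1}|v_t|^j\quad(j<k), \tag{17}$$
where $C_k$ does not depend on $K$.

*Variation of $|v_t|$.* For $t<2m$, the claim follows from (12) and $m\theta=o(1)$. For $t\ge2m$, we have $\ell_{t-2m}(I)\le2\lambda^{-m}$. Apply (16) with $j=2$ at time $t-2m$. It shows that $\log|v_{t-2m}|$ and $\hat v_{t-2m}$ vary by $O(\sqrt n\lambda^{-m})=o(1)$ on $I$. Applying (12) for $2m$ steps proves the claim.

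*The top derivative.* The bound is immediate at $t=0$. For $t\ge1$, differentiate $h_t=W\phi(h_{t-1})$ $k$ times and use $|u\odot u'|\le|u||u'|$. One term contains $\partial_z^kh_{t-1}$. Every other term contains at least two lower derivatives, whose orders sum to $k$. By (12) and the induction hypothesis,
$$\frac{|\partial_z^kh_t|}{|v_t|^k}\le6\lambda^{-k}\sup|\phi'|\,K^{k-1}+CK^{k-2}\le K^{k-1}$$
for large $K$.

*The lower derivatives.* On an interval of length $L$, the usual interpolation inequality reads
$$\sup|\partial_z^iv|\le C\big(L^{-i}\sup|v|+L^{k-1-i}\sup|\partial_z^{k-1}v|\big).$$
Apply it to $v_t$ on a subinterval of $I$ that contains $z$ and has length $L=1/(K|v_t(z)|)$. Such a subinterval exists because $\ell_t(I)\ge c$. This gives the remaining bounds in (17). ∎

**Lemma 13.** Let $s\ge3m$ and $J\in\mathcal I_s$. If $z<z'$ in $J$ satisfy $\ell_s([z,z'])\ge\lambda^{m/2}/4$, then
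$$|\langle x_s(z),x_s(z')\rangle|\le C\theta.$$

*Proof.* Write $\ell_r=\ell_r([z,z'])$ and fix a small constant $\delta_0$. Let $r\le s$ be the last time with $\ell_r\le\delta_0$. By (12) and (15),
$$s-2m\le r\le s-m/3,\qquad\ell_r\ge\delta_0/(2\lambda).$$

For any two points of $[z,z']$, Lemma 12 gives $\omega_{s-2m}=1-o(1)$. Summing (14), with the distances bounded by the geometrically growing lengths, gives
$$\omega_r\ge1-o(1)-C\delta_0-Cm\sqrt\theta\ge\tfrac12.$$
Integrate the inner products of the tangent vectors over $[z,z']^2$. This yields
$$\ell_r^2/2\le\|h_r(z)-h_r(z')\|^2\le\ell_r^2.$$

By typicality at time $r-1$ and (11), the overlap $c_{r-1}$ of the endpoints lies in $[0,1-c]$ for a constant $c>0$. By (2) and (13), it then decreases geometrically to $O(\theta)$. At least $m/3$ steps remain, which is enough. ∎

### D.3 Few Pieces Are Deleted

Assume also the event of Proposition 10, with the above $k$ and a large enough $C_0$.

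**Claim.** Let $t\ge4m$, $s=t-m/2$ and $J\in\mathcal I_s$. Fewer than $2R$ intervals of $\mathcal I_t$ inside $J$ are deleted at time $t$.

*Proof.* Otherwise, order $2R$ of them from left to right and keep every second one. In the $j$th kept interval, choose a pair $(z_j,z_j')$ that is not typical at time $t$. Restart these orbits at time $t_0=t-3m$, scaling their tangent vectors to norm 1. We verify the three conditions of Proposition 10.

*Condition 1.* The states are bounded because $\|W\|\le3$ and $\phi$ is bounded. The Euclidean length of $h_{t_0}(J)$ is at most $2\sqrt n\lambda^{-3m/2}\le\lambda^{-m}$. Take the span of $h_{t_0}$ and its first $k-1$ derivatives at one endpoint of $J$. By Taylor's formula and Lemma 12, every state and every unit tangent on $J$ lies within $C\lambda^{-m(k-1)}\le A^{-m}$ of this span.

*Condition 2.* The chosen points lie in intervals of $\mathcal I_t$, so (12) holds up to time $t$.

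*Condition 3.* Any two kept intervals are separated by an interval of $\mathcal I_t$. By (12) and (15), its $\ell_s$-length is at least $\lambda^{m/2}/4$. Lemma 13 and (11) give the condition for both groups.

Proposition 10 now says that one of the chosen pairs is typical at time $t$, a contradiction. ∎

Each interval of $\mathcal I_t$ inside $J$ has $\ell_s$-length at most $2\lambda^{m/2}$. By (15) and Lemma 12, it occupies a fraction $O(\lambda^{-m/2})$ of $J$. The total Lebesgue measure deleted through time $T+p$ is therefore at most
$$C(T+p)R\lambda^{-m/2}\le\lambda^{-m/4}, \tag{18}$$
since $\log T=O(\sqrt m)$.

### D.4 Conclusion

Integrate (18) over $(W,\xi,\xi')$. The law of the orbit does not depend on $z$. Hence the orbit of Section 3, paired with itself, is typical at all times up to $T+p$, except with probability
$$\lambda^{-m/4}+\exp(Cm-n^\gamma)+2e^{-cn}=o(1/T).$$

**Part (b)** follows from (11) and (12), because $\theta=o(n^{-\alpha})$.

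**Part (a).** Apply Lemma 6(a) to the first $p$ steps, with $h_0/\sqrt q$ as a given Gaussian vector. In the resulting Gaussian model, $h_0$ is independent of the later states. As $\phi$ is odd, $\langle x_0,x_j\rangle=O(\theta)$ for $1\le j<p$.

Typicality shows that $\langle x_t,x_{t+j}\rangle/q$ obeys the recursion (13) in $t$. By (2), it stays $O(\theta)$. So $p$ consecutive vectors $x_t$ have Gram matrix $qI_p+O(\theta)$, and typicality gives (a) for $t\ge1$. The same application of Lemma 6(a) covers $t=0$.

**Part (c).** For $t<4m$, apply Lemma 6(a) to the two orbits. Their overlap starts at $O(\theta)$ and stays there by (13).

For $4m\le t\le T$, realize the first orbit at a uniform point $z\in[0,1]$, with the second input independent of $(z,\xi,\xi')$. For $I\in\mathcal I_t$, let $M_I$ be the average of $x_t(z)x_t(z)^\top/n$ over $I$. By (15) and Lemmas 12 and 13,
$$\|M_I\|_{HS}^2=\frac1{|I|^2}\iint_{I^2}\langle x_t(z),x_t(z')\rangle^2\,dz\,dz'\le C(\theta^2+\lambda^{-m/2}).$$
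The average of $\langle x_t(z),\tilde x_t\rangle^2$ over $I$ is thus at most $\|M_I\|\,\|\tilde x_t\|^2\le C\theta$. Since $\phi$ is bounded, the deleted set and the exceptional events contribute $o(\theta)$. This proves (c), and with it Theorem 4. ∎
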